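# The Optimal Speed of Intermittent Diffusion at a Degenerate Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast a gradient flow, perturbed by white noise of bounded scalar strength, can reach a degenerate global minimum of $g:\mathbb R^n\to\mathbb R$. The function is smooth and confining, its Hessian at the unique global minimizer has corank $k\ge1$ and rank $m\ge2$, and it grows to order $p$ along the floor of the valley. For the lower bounds we also assume that no orbit coming from another critical point converges to the minimizer exponentially fast. From a random start in the basin, the least time needed for accuracy $r^p$ is $r^{-\theta+o(1)}$. We compute $\theta$ for diminishing noise, for arbitrary preassigned noise and for feedback noise. Intermittent diffusion (ID) attains the best exponent of all preassigned schedules, and a single parameter-free version does so for all such $g$. Its exponent is independent of $m$, while that of the best diminishing schedule tends to the noise-free value as $m\to\infty$. The ratio of the two exponents is unbounded already in $\mathbb R^4$.

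## 1 Introduction

Many methods for finding the global minimum of a function $g$ on $\mathbb R^n$ start from the gradient flow

$$\dot x(t)=-\nabla g(x(t)), \tag{1.1}$$

and perturb it to

$$dx(t)=-\nabla g(x(t))\,dt+\sigma(t)\,dW(t), \tag{1.2}$$

where $W$ is a Brownian motion in $\mathbb R^n$. We call $\sigma$ the *schedule* and normalize it by $0\le\sigma\le1$. In continuous diminishing diffusion (CDD), the schedule decreases to zero [2, 10]. Chow, Yang and Zhou [3] proposed intermittent diffusion (ID), in which bursts of noise alternate with rests where $\sigma=0$. They showed that the best point recorded by ID lies in a given neighborhood of the global minimizers with probability close to one. In their experiments ID reaches small neighborhoods sooner than CDD, and they attribute this to the alternation. They leave open how to choose the bursts, and how to use a strength that depends on the state.

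The analysis in [3] lets each gradient phase run to its limit, so it does not say how the time depends on the accuracy. Later work settles this when (1.1) converges exponentially fast. Dong and Tong [6] and Kontoyiannis and Meyn [11] combine diffusion with gradient descent under such a hypothesis, and the cost of accuracy is then logarithmic. Wang and Zhu [13] allow degenerate minima, and show that logarithmic cooling gives an expected terminal loss of order $1/\log t$. State-dependent strengths are studied in [7, 8]. We know of no earlier work that finds the best rate over all schedules at a degenerate minimizer.

This paper finds that rate. Suppose that $g$ is smooth and confining, with a unique global minimizer where the Hessian has corank $k\ge1$ and rank $m\ge2$. Suppose also that $g$ grows to order $p$ along the valley floor. The flow (1.1) typically needs time of order $r^{-(p-2)}$ to bring $g$ within $r^p$ of its minimum. We prove that, from a random start in the basin, the optimal time for (1.2) is $r^{-\theta+o(1)}$, where

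$$\theta=(p-2)\,\frac{d}{d+\beta},\qquad \beta=\big(p-\max(k,2)\big)_+ , \tag{1.3}$$

and $d$ depends on the class of schedules:

| class | allowed $\sigma$ | $d$ | exponent |
|---|---|---|---|
| diminishing | deterministic, nonincreasing | $k+p(m-2)/2$ | $\theta_{\rm CDD}$ |
| preassigned | deterministic, measurable | $k$ | $\theta_{\rm ID}$ |
| feedback | progressively measurable | $(k-2)_+$ | $\theta_{\rm FB}$ |

The lower bounds require that no orbit from another critical point converge to the minimizer exponentially fast. They allow other local minima, and they allow the schedule to be tuned to $g$ and $r$. The exponent $\theta_{\rm ID}$ is attained by an ID schedule that uses no information about either.

Three conclusions follow. If $k<p$ and $m\ge3$, ID beats every diminishing schedule by a power of $1/r$, even when there is no barrier to cross. No other preassigned choice of the noise improves its exponent, although feedback does when $k<p$. If $k\ge p$, no use of the noise improves the exponent of (1.1).

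The gain has a simple source. A rest of logarithmic length collapses the $m$ stiff coordinates and hardly moves the $k$ flat ones. Hence ID performs a random search of the $k$-dimensional valley floor. A diminishing schedule that is warm enough to search the floor must search the stiff directions as well.

Alternating moves along a valley with relaxation onto its floor goes back to Gelfand and Tsetlin [9]. Davis, Drusvyatskiy and Jiang [4] use this idea to obtain nearly linear convergence under quartic growth. Their method changes the step size and so lies outside (1.2); our lower bounds concern what noise alone can do. The benefit of interrupting a local search by relocations is also familiar from the theory of intermittent search [1].

Section 2 gives the hypotheses and the algorithm. Section 3 contains the theorems and their proofs, and Section 4 compares the exponents on examples.

## 2 A Multiscale Intermittent Diffusion Algorithm

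We write $c,C$ for positive constants, and $A\asymp B$ for $cB\le A\le CB$. We use the following conditions.

**(A1)** $g$ is $C^\infty$, its second and third derivatives are bounded, and $x\cdot\nabla g(x)\ge c|x|^2-C$.

**(A2)** The only global minimizer is $0$, and $g(0)=0$. In orthogonal coordinates $x=(y,z)\in\mathbb R^k\times\mathbb R^m$, with $k\ge1$ and $m\ge2$, the kernel of $\nabla^2g(0)$ is $\{z=0\}$. The function $h(y)=\min_z g(y,z)$ satisfies $h(y)\asymp|y|^p$ near $0$.

**(A3)** Every nonconstant orbit of (1.1) that tends to $0$ exponentially fast is unbounded as $t\to-\infty$.

By the implicit function theorem, $h$ is smooth near $0$. So its leading Taylor form is positive definite, of even degree $p\ge4$. For analytic $g$ and $k=1$, the growth condition in (A2) always holds for some $p$. Condition (A3) is used only for lower bounds. It holds whenever $0$ is the only critical point, and also for many functions with several wells (Problem 3).

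A *segment* $(\sigma_0,S)$ consists of running (1.2) with $\sigma=\sigma_0$ for time $1$, and then (1.1) for time $S$. The algorithm proceeds in rounds $j=1,2,\dots$.

1. Choose $x(0)$. Set $X_{opt}=x(0)$ and $j=1$.
2. For each $i=1,\dots,j$, carry out the block formed by Steps 3 and 4 a total of $j$ times.
3. Run one segment $(1,2^j)$.
4. Run $2^j$ segments $(2^{-i},j^2)$.
5. When Step 2 is complete, increase $j$ by one and return to Step 2.

After each segment, the current state replaces $X_{opt}$ if it has a smaller value of $g$.

**Remark 2.1.** The schedule has the piecewise constant form of [3]. Step 3 looks for the right basin, as in that paper. The rests in Step 4 are deliberately too short for (1.1) to converge along the valley. Round $j$ ends by time $Cj^42^j$.

**Example 1.** The following heuristic count explains (1.3) when $k=1$ and $p=4$. After time $\ell^{-2}$ the flat coordinate is confined to an interval of length $\ell$. Bursts of strength $\ell^2$ keep it moving through this interval, and about $\ell/r$ of them bring it within $r$ of zero. The two costs balance at $\ell=r^{1/3}$. This gives time $r^{-2/3}$, against $r^{-2}$ for (1.1).

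## 3 An Analysis of the Arrival Time

Let $\tau_r=\inf\{t: g(x(t))\le r^p\}$. A *random start* is an initial state, independent of $W$, with a bounded density of compact support.

**Theorem 3.1.** *Assume (A1), (A2) and a random start. Fix one of the three classes of schedules, and let $\theta$ be its exponent (1.3).*

*(i) If (A3) holds and $0<\varepsilon<\theta$, there is $c>0$ such that, for all small $r$, every schedule in the class satisfies*

$$\mathbb P(\tau_r\le r^{-\theta+\varepsilon})\le r^{c}.$$

*(ii) If the initial density is supported in the basin of attraction of $0$, then for each $\varepsilon>0$ the class contains schedules, depending on $r$, for which*

$$\mathbb P(\tau_r\le r^{-\theta-\varepsilon})\to1\qquad (r\to0).$$

*For $k<p$ the schedules in (ii) are, respectively, a constant, a train of identical segments, and one burst ended at a stopping time. For $k\ge p$ one may take $\sigma=0$.*

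**Theorem 3.2.** *Assume (A1) and (A2).*

*(i) From every initial point, the algorithm of Section 2 satisfies, almost surely,*

$$g(X_{opt}(t))\le t^{-p/\theta_{\rm ID}+o(1)}\qquad(t\to\infty).$$

*(ii) Assume also (A3) and a random start. Every schedule in a class with $\theta>0$ satisfies, almost surely,*

$$\min_{s\le t}g(x(s))\ge t^{-p/\theta-o(1)}.$$

We first fix notation and prove some lemmas. Let $\varphi_t$ be the flow of (1.1) and $L$ the Lipschitz constant of $\nabla g$. Put

$$u=\sigma^2,\qquad U(s,t)=\int_s^tu,\qquad \mathcal L=-\nabla g\cdot\nabla+\tfrac u2\Delta,\qquad \Lambda=\log(1/r).$$

Throughout, $r$ is small, and constants depend neither on $r$ nor on the schedule. We write $A\preceq B$ if, for each $\varepsilon>0$, $A\le r^{-\varepsilon}B$ for all small $r$. A quantity is *negligible* if it is $O(r^N)$ for every $N$. Both notions are uniform in the schedule and in the other variables.

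Gronwall's inequality gives

$$|x(t)-\varphi_{t-s}(x(s))|\le e^{L(t-s)}\sup_{s\le s'\le t}\Big|\int_s^{s'}\sigma\,dW\Big|. \tag{3.1}$$

If $U(s,t)\le b$ for a constant $b$, the supremum exceeds $\Lambda\sqrt b$ with negligible probability. By (A1), $|\varphi_t(x)|\le e^{-ct}|x|+C$. Applying (3.1) on unit intervals, we find that for bounded initial states, outside an event of negligible probability,

$$|x(t)|<\Lambda^2\quad\text{for all } t\le r^{-p}. \tag{3.2}$$

**Lemma 3.3.** *Assume (A1) and (A2). Near $0$ there are $C^3$ coordinates $(\xi,\eta)\in\mathbb R^k\times\mathbb R^m$, tangent to the identity, in which (1.1) reads $\dot\xi=f(\xi)$, $\dot\eta=F(\xi,\eta)$, and*

$$-\xi\cdot f\asymp|\xi|^p,\quad -\eta\cdot F\asymp|\eta|^2,\quad g\asymp|\xi|^p+|\eta|^2,\quad |\nabla g|\le C(|\xi|^{p-1}+|\eta|).$$

*Proof.* We use the reduction theorem of center manifold theory [12, Chapter 5]. It applies to a $C^\infty$ vector field with linear part $\mathrm{diag}(0,-A)$ at an equilibrium, where $A$ is positive definite. It provides local $C^3$ coordinates, tangent to the identity, in which $\dot\xi=f(\xi)$ and $\dot\eta=-(A+B(\xi,\eta))\eta$, with $B$ continuous and $B(0)=0$. This gives the second estimate.

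The invariant manifold $\{\eta=0\}$ is a graph $z=z_c(y)$ with $Dz_c(0)=0$. Reparametrize $\xi$ so that $\xi=y$ on this graph. Let $z_*(y)$ be the minimizer that defines $h(y)$. Invariance says that $\nabla_zg=Dz_c\,\nabla_yg$ at $(y,z_c(y))$, so

$$|z_c-z_*|\le C|y|\big(|\nabla h(y)|+|z_c-z_*|\big).$$

Hence $z_c-z_*=O(|y|^p)$ and $f(\xi)=-\nabla h(\xi)+O(|\xi|^p)$. This gives the last estimate, and Euler's identity for the leading form of $h$ gives the first. The third follows from $g\asymp h(y)+|z-z_*(y)|^2$, $|z-z_c(y)|\asymp|\eta|$ and $|y-\xi|\le C|\eta|$. □

Let $R(a,b)=\{|\xi|\le a,\ |\eta|\le b\}$, and fix $a_0$ such that Lemma 3.3 holds on $R(2a_0,2a_0)$. The boxes inside this one are forward invariant under (1.1). The set $\{g\le r^p\}$ lies between $R(cr,cr^{p/2})$ and $R(Cr,Cr^{p/2})$. Constant factors in $r$ do not affect the theorems, so we may take $R(r,r^{p/2})$ as the *target*.

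On $R(a,a)$, with $a\le a_0$, the chain rule gives

$$\Delta\Phi=\mathrm{tr}\big((I+O(a))\nabla^2_{\xi,\eta}\Phi\big)+O(|\nabla_{\xi,\eta}\Phi|). \tag{3.3}$$

Given $a$, let $0\le\chi\le1$ be a smooth cutoff supported in $R(a,a)$ and equal to $1$ on $R(a/2,a/2)$.

Condition (A3) enters as follows. Points with $\xi=0$ converge to $0$ exponentially fast. So the backward orbits from the compact set $\{\xi=0,\ a/2\le|\eta|\le a\}$ leave a large ball, outside which they grow exponentially by (A1). By compactness there is $a'\in(0,a/4)$ such that

$$|\varphi_{-t}(x)|\ge ce^{ct}\quad\text{for } t\ge0,\ x\in\Sigma:=\{|\xi|\le a',\ a/2\le|\eta|\le a\}. \tag{3.4}$$

We fix $t_0=C\log\Lambda$ so that $ce^{ct_0}\ge\Lambda^3$.

The next lemma is a Gaussian bound along the flow, of the kind obtained in [5]. We include a proof because $\sigma$ may vanish. Let $G_b$ be the centered Gaussian density with covariance $bI$.

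**Lemma 3.4.** *Assume (A1), let $\sigma$ be deterministic, and put $H=t-s>0$. Between times $s$ and $t$, the supremum of the density of the state grows by a factor of at most $e^{nLH}$. If $U(s,t)>0$, the transition density satisfies*

$$e^{-nLH}G_{b_-}(x-\varphi_{-H}x')\le P_{s,t}(x,x')\le e^{nLH}G_{b_+}(x-\varphi_{-H}x'),$$

*where $b_\pm=\int_s^te^{\pm2L(t'-s)}u(t')\,dt'$.*

*Proof.* Solve $-\dot b=\pm2Lb+u$ backward from $b(t)=\delta>0$. Put $w=x-\varphi_{s-t}x'$ and $\Phi(s,x)=e^{\pm nL(t-s)}G_{b(s)}(w)$. Direct computation gives

$$(\partial_s+\mathcal L)\Phi=\frac{\Phi}{b}\Big(w\cdot\big(\nabla g(x)-\nabla g(x-w)\big)\mp L|w|^2\Big).$$

This is nonpositive for the upper sign and nonnegative for the lower sign. By Itô's formula, the two functions $\Phi(s,x)$ bound $\mathbb E[G_\delta(x(t)-x')\mid x(s)=x]$ from above and below. Now let $\delta\to0$. For the first assertion, integrate in $x$ against the density at time $s$ before taking the limit. □

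We shall use the following consequence. Let $\sigma\equiv\sigma_0$ on $[0,1]$, let $|\nabla g(x)|\le C\sigma_0$, and let $S\subset B(x,C\sigma_0)$ be compact, of volume $|S|>0$. Then

$$\mathbb P_x(x(1)\in S)\ge \frac{c|S|}{\sigma_0^{n}},\qquad \mathbb P_x(S\text{ is hit by time }1)\ge\frac{c\,\sigma_0^{2-n}|S|}{\sup_{x'\in S}\int_S|x'-x''|^{2-n}dx''}. \tag{3.5}$$

Indeed, $|\varphi_{-t}x''-x''|\le C\sigma_0t$ for $x''\in S$ and $t\le1$. So the density on $S$ is at least $c\sigma_0^{-n}$ for $t\in[1/2,1]$, and the expected time spent in $S$ is at least $c\sigma_0^{-n}|S|$. From a point $x'\in S$, this expected time is at most $C\sigma_0^{-2}\int_S|x'-x''|^{2-n}dx''$. The strong Markov property gives (3.5), as in the classical capacity argument.

If one of the coordinates of $(\xi,\eta)$ varies by at most a small amount $b$ on $S$, the supremum in (3.5) is at most $Cb$. If two do, it is at most $Cb^2\log(1/b)$. Both bounds follow by integrating the other coordinates first.

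The next lemma is the main tool for the lower bounds. Fix $\lambda$ with $-\eta\cdot F\le\frac\lambda2|\eta|^2$, and put

$$v(t)=e^{-\lambda t}+\int_0^te^{-\lambda(t-s)}u(s)\,ds,\qquad D(\ell)=\Lambda^{-p}\ell^{2-p}.$$

Call a time $t$ *$\ell$-spread* if $t\le D(\ell)$ or $U(t-D(\ell),t)\ge\ell^2$.

**Lemma 3.5.** *Assume (A1)–(A3), a random start and a deterministic schedule. Let $r^p\le\rho_2\le\rho_1\le\ell\le r^{1/p}$. If $t\le r^{-p}$ is $\ell$-spread, then*

$$\mathbb P\big(x(t)\in R(\rho_1,\rho_2)\big)\preceq\Big(\frac{\rho_1}{\ell}\Big)^k\Big(\frac{\rho_2^2}{\rho_2^2+v(t)}\Big)^{m/2}. \tag{3.6}$$

*Proof.* Fix $\delta\in(0,1)$. Take $a$ small in terms of $\delta$, and then a large constant $J\ge7$. Call a time $s$ *hot* if $s\le t_0$ or $U(s-t_0,s)\ge\Lambda^{-J}$. At a hot time the density of $x(s)$ is at most $\Lambda^C$, by Lemma 3.4.

At any other time $s\le t$, the probability that $x(s)\in\Sigma$ is negligible. Indeed, outside an event of negligible probability, (3.1) gives

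$$|\varphi_{-t_0}(x(s))-x(s-t_0)|\le e^{2Lt_0}\Lambda^{1-J/2}\le1,$$

and then (3.2) and (3.4) exclude $x(s)\in\Sigma$.

Let $s_*$ be the largest $s\in[0,t]$ that is hot or satisfies both $s\le t-\Lambda^2$ and $U(s,t)\ge\ell^2$. Put $H=t-s_*$ and $\mu=1/\max(H,\Lambda^2)$. On $[s_*,t]$ solve

$$-\dot b_1=2\mu b_1+(1+\delta)u,\qquad -\dot b_2=\lambda b_2+(1+\delta)u,\qquad b_i(t)=\rho_i^2. \tag{3.7}$$

Then $b_1\le C(\ell^2+U(s_*,t))$. If $H\le\Lambda^2$, we have $b_1\le C\Lambda^{2-J}$, since no time in $(s_*,t]$ is hot. If $H>\Lambda^2$, then $U(s_*,t)\le\ell^2$ by maximality, and $H\le D(\ell)$ because $t$ is $\ell$-spread. In both cases $(\Lambda^2b_1)^{(p-2)/2}=o(\mu)$. Therefore

$$|\xi|\le\Lambda\sqrt{b_1}\quad\Longrightarrow\quad|\xi|\le a'\ \text{ and }\ -\xi\cdot f(\xi)\le\mu|\xi|^2. \tag{3.8}$$

Define

$$\Phi(s,x)=\chi(x)\exp\Big(-I(s)-\frac{|\xi|^2}{2b_1}-\frac{|\eta|^2}{2b_2}\Big),\qquad I(s)=\frac{1-\delta}2\int_s^tu\Big(\frac k{b_1}+\frac m{b_2}\Big).$$

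Inside $R(a/2,a/2)$, (3.3) gives

$$\Delta\Phi\le\Phi\Big[(1+\delta)\Big(\frac{|\xi|^2}{b_1^2}+\frac{|\eta|^2}{b_2^2}\Big)-(1-\delta)\Big(\frac k{b_1}+\frac m{b_2}\Big)\Big].$$

With (3.7) and (3.8), this shows that $(\partial_s+\mathcal L)\Phi\le0$ where $|\xi|\le\Lambda\sqrt{b_1}$ and $|\eta|<a/2$. Where $|\xi|>\Lambda\sqrt{b_1}$, the same expression is at most $r^{-C}e^{-\Lambda^2/2}$. The rest of the support of $\chi$ lies in $\Sigma$, where it is at most $r^{-C}$. Since $\Phi(t,\cdot)\ge e^{-1}$ on $R(\rho_1,\rho_2)$, Itô's formula bounds the probability in (3.6) by $e\,\mathbb E\Phi(s_*,x(s_*))$ plus a negligible term.

From now on evaluate $I,b_1,b_2$ at $s_*$. We have

$$\mathbb E\Phi(s_*,x(s_*))\le\Lambda^Ce^{-I}\min(1,b_1/\ell^2)^{k/2}\min(1,b_2)^{m/2}.$$

If $s_*$ is hot, this follows from the density bound. Otherwise $b_1\ge\ell^2$ and $b_2\ge e^{\lambda\Lambda^2}\rho_2^2\ge1$, so both minima equal $1$. Put $\vartheta=(1-\delta)/(1+\delta)$. Dividing (3.7) by $b_i$ and integrating gives

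$$e^{-I}\le C(\rho_1^2/b_1)^{k\vartheta/2}\,(\rho_2^2e^{\lambda H}/b_2)^{m\vartheta/2}.$$

Also $\rho_2^2+v(t)\le e^{-\lambda H}(b_2+v(s_*))\le Ce^{-\lambda H}\max(1,b_2)$. Hence $\mathbb E\Phi(s_*,x(s_*))\le\Lambda^CY^\vartheta$, where $Y$ is the right side of (3.6). Now $Y\ge r^{C'}$ with $C'$ independent of $\delta$, and $\delta$ is arbitrary. The lemma follows. □

To pass from fixed times to arrival times, we sample on the clock of the noise. The *$\rho_2$-grid* of $[t',t'']$ consists of $t''$ and of the first times in this interval at which $U(t',\cdot)$ equals $\rho_2^2,2\rho_2^2,\dots$. An interval $[s,t]$ contains at most $U(s,t)/\rho_2^2+2$ grid times.

**Lemma 3.6.** *Assume (A1), (A2) and a deterministic schedule. Let $r^p\le\rho_2\le\rho_1\le r^{1/p}$, $T\ge1$ and $[t',t'']\subset[0,T]$. With sums over the $\rho_2$-grid,*

$$\mathbb P\big(R(\rho_1,\rho_2)\text{ is visited during }[t',t'']\big)\le2\sum_t\mathbb P\big(x(t)\in R(C\rho_1,C\rho_2)\big), \tag{3.9}$$

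$$\sum_t\frac{\rho_2^2}{\rho_2^2+v(t)}\le C\Lambda T. \tag{3.10}$$

*Proof.* The function $Q=|\xi|^2/\rho_1^2+|\eta|^2/\rho_2^2$ is at most $2$ at the first visit, and $\mathcal LQ\le Cu/\rho_2^2$. By optional stopping, with conditional probability at least $1/2$ it stays below $2(2+C)$ until the next grid time. This proves (3.9). At the $i$-th grid time in a unit interval, $v\ge e^{-\lambda}(i-2)\rho_2^2$, and $i\le\rho_2^{-2}+2$. Summing the harmonic series gives (3.10). □

For $k<p$ and either deterministic class, put

$$\kappa=r^{-(p-2)/(d+\beta)},\qquad \ell=\kappa r,\qquad T_*=r^{-\theta}=\kappa^d=\ell^{2-p}\kappa^{(k-2)_+}. \tag{3.11}$$

Since $d\ge k$, we have $d+\beta\ge p-1$, and so $\ell\le r^{1/(p-1)}$.

**Lemma 3.7.** *Assume (A1), (A2) and $k<p$. Let $0<\varepsilon<1$ and $\sigma_0=\ell^{p/2}$. Consider either*

*(a) $d=k+p(m-2)/2$ and $\sigma\equiv\sigma_0$, or*

*(b) $d=k$ and a train of segments $(\sigma_0,S)$, where $\Lambda^{3/2}\le S\le\Lambda^3$.*

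*With probability tending to one, uniformly over starting points in a compact subset of the basin, the target is reached while the total time with noise on is at most $r^{-\varepsilon}T_*$. In case (b) this happens at the end of a segment.*

*Proof.* Fix $\nu\in(k,k+1)$, and take $a$ small in terms of $\nu$. Outside an event of negligible probability, (3.1) bounds the deviation from the flow by $C\Lambda\sigma_0$ on every unit interval up to time $r^{-p}$. The flow carries the starting points into $R(a/8,a/8)$ in bounded time. The map $\varphi_1$ sends $R(a/4,a/4)$ into its interior and contracts $|\eta|$ by a fixed factor. Thus, outside that event,

$$x(t)\in R(a/2,C\Lambda\sigma_0)\quad\text{for }\Lambda^2\le t\le r^{-p}. \tag{3.12}$$

Follow the process from time $\Lambda^2$ until it reaches the target (at the end of a segment, in case (b)), leaves this box, or reaches time $r^{-p}$. Let $N$ be the time with noise on during this period. Put $\rho=\max(r,\sigma_0)\le\ell$, and let $N_0$ be the part of $N$ spent in $\{|\xi|\le\rho\}$. Define

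$$V=\int_0^{|\xi|}\psi(s)\,ds,\qquad \psi(s)=\min\big(\rho^{-\nu}s,\ s^{1-\nu},\ \ell^{p-\nu}s^{1-p}\big).$$

Then $V$ is $C^{1,1}$ and $0\le V\le C(\rho^{2-\nu}+\ell^{2-\nu})$. With $s=|\xi|$, Lemma 3.3 and (3.3) give, almost everywhere,

$$-\nabla g\cdot\nabla V\le-c\,\psi s^{p-1},\qquad \Delta V=(1+O(a))\psi'+(k-1+O(a))\psi/s.$$

For $s<\rho$ we get $\Delta V\le C\rho^{-\nu}$. For $\rho<s<\ell$ we get $\Delta V\le-c\ell^{-\nu}$. For $s>\ell$ we get $\Delta V\le0$, and the drift term is at most $-c\ell^{p-\nu}$. So $V$ does not increase during rests, and with the noise on

$$\mathcal LV\le\ell^{p-\nu}\big(-c+C(\ell/\rho)^\nu\,\mathbf 1_{\{|\xi|\le\rho\}}\big).$$

Itô's formula applies to $C^{1,1}$ functions while the noise is on, and it yields

$$\mathbb EN\le C\ell^{2-p}(1+\kappa^{\nu-2})+C(\ell/\rho)^\nu\,\mathbb EN_0. \tag{3.13}$$

We claim that, from any moment counted in $N_0$, the target is reached within $C\log\Lambda$ further units of time with noise on, with probability at least $\alpha$, where

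$$\alpha\succeq(r/\rho)^k\kappa^{k-d}.$$

In case (a), let $j=\lceil C\log\Lambda\rceil$. With probability at least $e^{-Cj^3}\succeq1$, the Brownian motion moves by at most $1/j$ during each of the next $j$ unit intervals. By (3.1) and (3.12), the state then lies in $R(\rho+C\sigma_0,C\sigma_0)$, where $|\nabla g|\le C\sigma_0$. Within distance $C\sigma_0$ of this state, the target contains the product of a $\xi$-ball of radius $\min(r,\sigma_0)$ and the $\eta$-ball of radius $r^{p/2}$. By (3.5), this set is hit in the next unit of time with probability

$$\succeq\sigma_0^{2-n}\min(r,\sigma_0)^k\,r^{p(m-2)/2}=(r/\rho)^k\kappa^{-p(m-2)/2}.$$

In case (b) we have $\sigma_0=r^\gamma$, where

$$\gamma=\frac{p}{2p-2}\ \text{ if }k=1,\qquad\gamma=1\ \text{ if }k\ge2. \tag{3.14}$$

Hence $\rho=\sigma_0$. With probability at least $c$, the Brownian motion moves by at most $1$ in the remainder of the current burst. The current segment then ends in $R(C\sigma_0,r^{p/2})$. By (3.5), the next burst ends in $R(r,\sigma_0)$ with probability at least $c(r/\sigma_0)^k$, and the following rest ends in the target. This proves the claim.

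Start such a trial at the first moment counted in $N_0$, and start a new one at the first such moment after each failure. The expected number of trials is at most $1/\alpha$, so $\mathbb EN_0\preceq1/\alpha$. Now (3.11) and (3.13) give $\mathbb EN\preceq\kappa^{\nu-k}T_*$. For $\nu$ close enough to $k$, Markov's inequality gives $N\le\frac12r^{-\varepsilon}T_*$ with probability tending to one. On that event the period ends before time $r^{-p}$. If (3.12) also holds, it must end in the target. □

**Proof of Theorem 3.1(i).** It suffices to treat small $\varepsilon$. Put $T=r^{-\theta+\varepsilon}$. In the first two parts we assume $k<p$ and use (3.11).

*Preassigned schedules.* Apply (3.9) on $[0,T]$ with $\rho_1=\rho_2=r$. Since $m\ge2$, Lemma 3.5 and (3.10) show that the $\ell$-spread grid times contribute $\preceq T\kappa^{-k}=T/T_*$.

We claim that the other grid times also contribute $\preceq T/T_*$. If $k=1$ there are none, because $T=r^\varepsilon\ell^{2-p}<D(\ell)$. Let $k\ge2$. To each such time assign the largest $\ell'\in\{\ell/2,\ell/4,\dots\}$ for which it is $\ell'$-spread. It is not $2\ell'$-spread, so $D(2\ell')<T$. This forces $\ell'\ge r^{1-c}$, and leaves $O(\Lambda)$ possible values of $\ell'$.

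Fix $\ell'$, and cover $[0,T]$ by at most $2T/D(2\ell')$ intervals of length $D(2\ell')$. In each interval consider the last grid time assigned to $\ell'$. The integral of $u$ over the part of the interval before that time is less than $4\ell'^2$. So the number of grid times assigned to $\ell'$ is at most

$$\frac{2T}{D(2\ell')}\Big(\frac{4\ell'^2}{r^2}+2\Big)\preceq T\ell'^{\,p}r^{-2}.$$

By Lemma 3.5, each contributes $\preceq(r/\ell')^k$. Since $k<p$, the total is $\preceq T\ell^{p-k}r^{k-2}=T/T_*$. This proves the claim, and the target is reached by time $T$ with probability $\preceq r^\varepsilon$.

The proof of the claim used only the last expression for $T_*$ in (3.11). It therefore holds for either value of $d$, and for the $r$-grid of any subinterval.

*Diminishing schedules.* Choose $t^*\in[0,T]$ with $u\ge\ell^p$ on $[0,t^*)$ and $u\le\ell^p$ on $(t^*,T]$. Every $t\le t^*$ has $v(t)\ge c\ell^p$. It is also $(\ell/\Lambda)$-spread, because $D(\ell/\Lambda)\ell^p=(\ell/\Lambda)^2$. Apply Lemmas 3.5 and 3.6 with $\rho_1=r$ and $\rho_2=r^{p/2}$. The target is visited during $[0,t^*]$ with probability

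$$\preceq T\kappa^{-k}\kappa^{-p(m-2)/2}=r^\varepsilon .$$

On the remaining interval, $U(t^*,T)\le T\ell^p$. If $k\ge2$, take $\rho_1=\rho_2=r$. The $\ell$-spread grid times contribute

$$\preceq(T\ell^pr^{-2}+2)\kappa^{-k}=r^\varepsilon+2\kappa^{-k},$$

and the others contribute $\preceq r^\varepsilon$ by the claim. If $k=1$, take $\rho_1=\rho_2=r^{\varepsilon/2}\ell$, which is at least $r$ for small $\varepsilon$. Then $U(t^*,T)\le\rho_2^2$, so there are at most three grid times. Each is $\ell$-spread and contributes $\preceq r^{\varepsilon/2}$. All these bounds are positive powers of $r$.

*Feedback schedules.* If $k\le2$, then $\theta_{\rm FB}=0$ and there is nothing to prove. Let $k\ge3$, so that $\theta_{\rm FB}=\min(k,p)-2$. This part also covers the other two classes when $k\ge p$, since the three exponents then coincide.

Fix $q\in(\theta-\varepsilon,\theta)$, and take $a$ small in terms of $q$. Let $\Gamma=\bigcup_{t\ge0}\varphi_{-t}(R(0,a))$ and $w(x)=\mathrm{dist}(x,\Gamma)$. The invariant manifold $\Gamma$ has codimension $k$ and equals $\{\xi=0\}$ in the chart. By (3.4) it is closed, and its only critical point is $0$.

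Again by (3.4), $\varphi_{t_0}$ maps $\Gamma\cap B(0,2\Lambda^2)$ into $R(0,a)$. Within distance $\Lambda^{-C}$ of this part, $\Gamma$ is therefore the zero set of $\xi\circ\varphi_{t_0}$. By (A1), the differential of this map has singular values in $[\Lambda^{-C},\Lambda^C]$, and its second derivatives are at most $\Lambda^C$. So in balls of radius $\Lambda^{-C}$, $\Gamma$ is a graph with curvature at most $\Lambda^C$. For a large enough constant $C_1$, it follows that $w$ is $C^2$ on the tube

$$\mathcal T=\{|x|\le\Lambda^2,\ 0<w\le2\Lambda^{-C_1}\},$$

and $w\Delta w=k-1+o(1)$ there. Since $\nabla g$ is tangent to $\Gamma$, we also have $|\nabla g\cdot\nabla w|\le Lw$.

For a large constant $M$, define on $\mathcal T$

$$V=(1+g)^M\big(\chi|\xi|^{-q}+(1-\chi)w^{-q}\big).$$

On the support of $\chi$ we have $|\xi|\asymp w$. Since $q<k-2$, the Laplacians of $w^{-q}$ and, by (3.3), of $|\xi|^{-q}$ are at most $-cw^{-q-2}$. Terms with a derivative on $\chi$ or on $(1+g)^M$ are $O((1+g)^Mw^{-q-1})$. Hence $\Delta V\le0$ on $\mathcal T$.

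In $R(a/2,a/2)$, the drift term satisfies $-\nabla g\cdot\nabla V\le C|\xi|^{p-2-q}\le C$. Elsewhere in $\mathcal T$ we have $|\nabla g|^2\ge c(1+g)$. There $-\nabla g\cdot\nabla V\le(C-cM)V\le0$ for large $M$.

Multiply $V$ by a smooth cutoff in $\Lambda^{C_1}w$ that equals $1$ on $[0,1]$ and vanishes beyond $2$. The new function satisfies $\mathcal LV\le\Lambda^C$ on $B(0,\Lambda^2)\setminus\Gamma$, for every value $u\in[0,1]$. It tends to infinity at $\Gamma$, and it is at least $cr^{-q}$ on $R(r,r)$. Also $\mathbb EV(x(0))\le C$, because $q<k$. Stop the process when $V\ge cr^{-q}$ or $|x|=\Lambda^2$. Itô's formula and (3.2) show that $R(r,r)$ is reached by time $T$ with probability $\preceq r^qT$. This is a positive power of $r$. □

**Proof of Theorem 3.1(ii).** By Lemma 3.3, (1.1) reaches the target in time $Cr^{2-p}$, which settles $k\ge p$. For $k<p$, Lemma 3.7 settles the two deterministic classes.

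For feedback, set $\sigma=1$ until $R(r,a_0)$ is hit, and $\sigma=0$ afterwards. By (A1), the diffusion sampled at integer times returns to a fixed large ball in bounded mean time. From that ball, (3.5) shows that $R(r,a_0)$ is hit within unit time with probability $\succeq r^{(k-2)_+}$. So the burst has expected length $\preceq r^{-(k-2)_+}=r^{-\theta_{\rm FB}}$. The flow then reaches the target in time $O(\Lambda)$, and Markov's inequality finishes the proof. □

**Proof of Theorem 3.2.** (i) By (A1), $\mathbb E|x(t)|^2$ is bounded. Each block of round $j$ follows a rest of length at least $(j-1)^2$. It therefore starts in a fixed ball, except with probability $Ce^{-cj^2}$. From that ball, the burst of Step 3 ends in $R(a_0,a_0)$ with probability at least $c$, by (3.5). If $k\ge p$, the rest of Step 3 then gives $g\le C2^{-jp/(p-2)}$.

If $k<p$, write $\theta=\theta_{\rm ID}$ and fix $\varepsilon\in(0,1)$. Since $p\ge4$, the number $\gamma$ in (3.14) is at most $\theta$. Put

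$$i=\lfloor j\gamma/(\theta+\varepsilon)\rfloor\le j,\qquad r=2^{-i/\gamma}.$$

Then $\sigma_0=2^{-i}$, $r^{-\varepsilon}T_*\le2^j$ and $\Lambda\asymp j$. For large $j$, Lemma 3.7(b) applies to Step 4. With probability at least $1/2$ it gives $g(X_{opt})\le Cr^p\le C2^{-jp/(\theta+\varepsilon)}$.

In either case the relevant block is repeated $j$ times. All repetitions fail with probability at most $(1-c)^j+Cje^{-cj^2}$, which is summable in $j$. Round $j$ ends by time $Cj^42^j$, so the Borel–Cantelli lemma proves (i).

(ii) Apply Theorem 3.1(i) and the Borel–Cantelli lemma along $r=2^{-j}$. Almost surely, $\tau_r>r^{-\theta+\varepsilon}$ for all large $j$. The claim follows because $\tau_r$ is monotone in $r$ and $\varepsilon$ is arbitrary. □

**Remark 3.8.**

1. The lower bounds for preassigned and feedback schedules were proved for $R(r,r)$. So $\theta_{\rm ID}$ and $\theta_{\rm FB}$ are also the exponents for reaching the ball $B(0,r)$. The exponent $\theta_{\rm CDD}$ is claimed only for the sublevel set, which is the relevant target when points are compared by their values of $g$.

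2. The optimal feedback rule uses the coordinate $\xi$, and hence knowledge of the minimizer. It shows that the lower bound is sharp, but it is not a practical method.

3. All results concern exponents in continuous time, for fixed $g$. The suppressed factors may depend on the dimension. We claim no lower bound without (A3).

## 4 Examples

The values below come from (1.3), not from simulations. For even $p\ge4$, let

$$g_{k,p}(y,z)=\frac{|y|^p}{(1+|y|^2)^{(p-2)/2}}+\frac12|z|^2,\qquad (y,z)\in\mathbb R^k\times\mathbb R^m.$$

Its only critical point is $0$, and it satisfies (A1)–(A3).

**Problem 1.** *A Quartic Valley.* For $g_{k,4}$ with $m=10$, the time exponents are as follows.

| $k$ | no noise | $\theta_{\rm CDD}$ | $\theta_{\rm ID}$ | $\theta_{\rm FB}$ |
|---|---|---|---|---|
| $1$ | $2$ | $34/19$ | $2/3$ | $0$ |
| $2$ | $2$ | $9/5$ | $1$ | $0$ |
| $3$ | $2$ | $19/10$ | $3/2$ | $1$ |
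| $\ge4$ | $2$ | $2$ | $2$ | $2$ |

**Problem 2.** *An Unbounded Gain in Dimension Four.* For $g_{1,p}$ with $m=3$,

$$\theta_{\rm ID}=\frac{p-2}{p-1}<1,\qquad \theta_{\rm CDD}=\frac{(p-2)(p+2)}{3p-2}.$$

The ratio $\theta_{\rm CDD}/\theta_{\rm ID}$ exceeds $p/3$. Thus the time needed by the best diminishing schedule can be an arbitrarily large power of the time needed by ID.

**Problem 3.** *A Function with Several Wells.* For $n\ge3$, let

$$g(y,z)=g_{1,4}(y,z)+100\sin^4y,\qquad y\in\mathbb R,\ z\in\mathbb R^{n-1}.$$

This function has nonglobal local minima, and it satisfies (A1) and (A2) with $k=1$ and $p=4$. An orbit that tends to $0$ exponentially fast has $y\equiv0$, so (A3) holds as well. From a random start, Theorem 3.2 shows that the algorithm of Section 2 achieves $g(X_{opt}(t))=t^{-6+o(1)}$ almost surely, and that no preassigned schedule has a better exponent. For every diminishing schedule, the best value seen by time $t$ is almost surely at least $t^{-2-4/(2n-5)-o(1)}$.

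## References

[1] O. Bénichou, C. Loverdo, M. Moreau and R. Voituriez, Intermittent search strategies, *Rev. Mod. Phys.*, 83, 81–129, 2011.

[2] T.-S. Chiang, C.-R. Hwang and S.-J. Sheu, Diffusion for global optimization in $\mathbb R^n$, *SIAM J. Control Optim.*, 25 (3), 737–753, 1987.

[3] S.-N. Chow, T.-S. Yang and H. Zhou, Global optimizations by intermittent diffusion, in *Chaos, CNN, Memristors and Beyond*, World Scientific, 2013.

[4] D. Davis, D. Drusvyatskiy and L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, arXiv:2409.19791.

[5] F. Delarue and S. Menozzi, Density estimates for a random noise propagating through a chain of differential equations, *J. Funct. Anal.*, 259 (6), 1577–1630, 2010.

[6] J. Dong and X. T. Tong, Replica exchange for non-convex optimization, *J. Mach. Learn. Res.*, 22, 2021.

[7] B. Engquist, K. Ren and Y. Yang, An algebraically converging stochastic gradient descent algorithm for global optimization, arXiv:2204.05923.

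[8] X. Gao, Z. Q. Xu and X. Y. Zhou, State-dependent temperature control for Langevin diffusions, *SIAM J. Control Optim.*, 60 (3), 2022.

[9] I. M. Gelfand and M. L. Tsetlin, The principle of nonlocal search in automatic optimization systems, *Dokl. Akad. Nauk SSSR*, 137, 295–298, 1961.

[10] S. Geman and C.-R. Hwang, Diffusions for global optimization, *SIAM J. Control Optim.*, 24 (5), 1031–1043, 1986.

[11] I. Kontoyiannis and S. Meyn, Fast PAC global optimization via restarted Langevin: exploration, exploitation, and degenerate cooling, arXiv:2609.06196.

[12] L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev and L. O. Chua, *Methods of Qualitative Theory in Nonlinear Dynamics, Part I*, World Scientific, 1998.

[13] Y. Wang and L. Zhu, Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing, arXiv:2612.04186.
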